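# THE ERROR OF TURNBULL'S CENSORING WEIGHTS AND CONDITIONAL MODE ESTIMATION FROM DOUBLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a doubly censored response, kernel estimators of the conditional density and mode divide by a self-consistent estimate of the probability of exact observation. This estimate is not unique and can be negative. For independent censoring and arbitrary distributions, we prove that its weighted uniform error equals the maximum of its weighted negative part, up to a sub-Gaussian term of order $n^{-1/2}$ with universal constants. We also prove that the maximum likelihood estimators of both censoring distributions satisfy a weighted Dvoretzky–Kiefer–Wolfowitz inequality. Under smoothness and local positivity conditions, we deduce rates for the kernel estimators with maximum likelihood weights. Finally, we construct models satisfying the usual hypotheses in which other self-consistent weights fail: along a subsequence, the derivative estimators diverge and the mode estimator is slower than a prescribed rate.

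## 1. INTRODUCTION

Let $X,Y,L,R$ be real random variables with $L\le R$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\max(\min(Y,R),L)$ and $\delta$ equals $1$, $2$ or $3$ according as $L\le Y\le R$, $Y>R$ or $Y<L$. Write $F$ for the distribution function of $Y$, $\bar F=1-F$, and $S_L,S_R$ for the survival functions of $L,R$. Put
$$\pi(t)=S_R(t)-S_L(t)=P(L\le t<R).$$

Let $Q_{j,n}$ be the measure giving mass $1/n$ to each $Z_i$ with $\delta_i=j$. To a distribution function $F_n$ we associate
$$S_R^{(n)}(t)=1-\int_{(-\infty,t]}\frac{dQ_{2,n}(s)}{\bar F_n(s)},\qquad S_L^{(n)}(t)=\int_{(t,\infty)}\frac{dQ_{3,n}(s)}{F_n(s-)},\qquad \pi_n=S_R^{(n)}-S_L^{(n)}.$$
Following [(Turnbull, 1974)], $F_n$ is a *self-consistent estimator* (SCE) if these integrals are finite and
$$\big(S_R^{(n)}(t-)-S_L^{(n)}(t)\big)\,dF_n(t)=dQ_{1,n}(t).\tag{1}$$
Every nonparametric maximum likelihood estimator (NPMLE) is an SCE, but there are usually other solutions.

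Let $f^{(0)}(y|x)$ be the conditional density of $Y$ given $X=x$, $f^{(p)}$ its $p$th derivative in $y$, and $\theta(x)$ its maximizer over a compact interval $S'\subset(0,\infty)$. The estimator of [(Benchoulak et al.)] and its derivatives are
$$f_n^{(p)}(y|x)=\frac{\displaystyle\sum_{i=1}^n K\Big(\frac{x-X_i}{h_n}\Big)H^{(p)}\Big(\frac{y-Z_i}{g_n}\Big)\frac{1_{\{\delta_i=1\}}}{|\pi_n(Z_i)|+1/n}}{\displaystyle g_n^{p+1}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)},\qquad p=0,1,2.$$
(Their display omits the factor $g_n^{-p}$ produced by differentiation.) The mode estimator $\theta_n(x)$ is any maximizer of $f_n^{(0)}(\cdot|x)$ over $S'$. They state uniform consistency for all these estimators, without specifying the SCE.

The absolute value in this formula discards the sign of $\pi_n$. We ask what that sign says about the accuracy of the weights, and whether the choice of the SCE matters. The answer to both questions is given by the statistic
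$$\nu_n=\sup_t F_n(t)\bar F_n(t)\max(-\pi_n(t),0).$$

Strong consistency of SCEs was proved in [(Chang and Yang, 1987)] and [(Gu and Zhang, 1993)] when $\pi$ is positive on the range of $Y$. Weak convergence at rate $n^{-1/2}$ needs more: further restrictions on the censoring laws in [(Chang, 1990)], and an integrability condition on $1/\pi$ in [(Gu and Zhang, 1993)]. The Kuhn–Tucker conditions that single out the NPMLE among SCEs are in [(Gentleman and Geyer, 1994)] and [(Mykland and Ren, 1996)]; $\nu_n$ measures their violation. The closest finite sample result known to us is the weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequality of [(Bitouzé et al., 1999)], which concerns one-sided censoring and has a better constant in the exponent than ours.

Theorem 1 below needs neither positivity, integrability nor continuity, and it covers all SCEs at once. It includes current status data ($L=R$). There the NPMLE of $F$ typically converges only at rate $n^{-1/3}$ [(Groeneboom and Wellner, 1992)], and our conclusion is in the spirit of the lemma of [(Marshall, 1970)].

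## 2. HYPOTHESES AND RESULTS

We use the following hypotheses on the censoring.

$H_1$ : $Y,L,R$ are nonnegative with continuous distributions, and $0<F(t)<1$ for $t>0$.

$H_2$ : $\pi(t)>0$ for all $t>0$.

$H_3$ : $(L,R)$ is independent of $(X,Y)$.

$H_4$ : On some compact interval $J$ whose interior contains $S'$, we have $\inf\pi>0$ and $0<F<1$.

The first three are those of [(Benchoulak et al.)]. The local condition $H_4$ follows from $H_1$ and $H_2$. For the kernel estimators we also need their conditions $N_0-N_4$, and for rates for the mode we add $N_5$. Here $S\subset\mathbb R$ is compact.

$N_0$ : $K$ is a compactly supported Lipschitz density.

$N_1$ : $H$ is a compactly supported $C^2$ density, and $H^{(2)}$ is Lipschitz.

$N_2$ : $h_n\to0$, $g_n\to0$ and $nh_ng_n^5/\ln n\to\infty$.

$N_3$ : $X$ has a $C^1$ density which is positive on $S$.

$N_4$ : $(X,Y)$ has a $C^3$ density.

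$N_5$ : For each $x\in S$, $\theta(x)$ is unique and interior to $S'$, and $f^{(2)}(\theta(x)|x)<0$.

Our main result uses only independence.

**Theorem 1** *Let $Y$ be independent of $(L,R)$, the distributions being arbitrary. Let $n\ge1$, $\lambda>0$ and $\eta=\lambda/\sqrt n$. There is an event of probability at least $1-28e^{-\lambda^2}$ on which every SCE satisfies, on the whole line,*
$$-6\eta-\nu_n\le\bar F_n\,(S_R^{(n)}-S_R)\le6\eta,\qquad -6\eta\le F_n\,(S_L^{(n)}-S_L)\le6\eta+\nu_n,\tag{2}$$
$$\pi\,|F_n-F|\le11\eta+\nu_n,\qquad -6\eta-\nu_n\le F_n\bar F_n\,(\pi_n-\pi)\le6\eta.\tag{3}$$
*In particular,*
$$\nu_n\ \le\ \sup_tF_n(t)\bar F_n(t)\,|\pi_n(t)-\pi(t)|\ \le\ \nu_n+\frac{6\lambda}{\sqrt n}.\tag{4}$$
*An NPMLE has $\nu_n=0$, and on the same event it also satisfies*
$$\bar F\,|S_R^{(n)}-S_R|\le6\eta,\qquad F\,|S_L^{(n)}-S_L|\le6\eta,\qquad \pi_n|F_n-F|\le11\eta.\tag{5}$$

By (4), the weighted error of an SCE can be read from the data, and it is $O_P(n^{-1/2})$ if and only if $\nu_n$ is. The bounds (2) are distribution-free confidence bands for the two censoring laws. Some weight is necessary, since $S_R$ is not identifiable where $\bar F=0$. Without censoring, the first bound in (3) is the DKW inequality, so the rate and the Gaussian form of the tail cannot be improved.

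One can bound $\nu_n$ without solving (1). Let $\Gamma_n$ be the largest number of censored observations in a closed interval whose interior contains no uncensored observation.

**Proposition 1** *If some observation is uncensored, then every SCE satisfies $\nu_n\le\Gamma_n/n$.*

We now turn to the kernel estimators. Let $\tilde f_n^{(p)}$ and $\tilde\theta_n$ be the oracle versions, in which $\pi(Z_i)$ replaces $|\pi_n(Z_i)|+1/n$. Write $\|\cdot\|$ for the supremum over $S\times S'$, or over $S$ for functions of $x$ alone, and put
$$\varepsilon_{n,p}=h_n+g_n+\sqrt{\frac{\ln n}{nh_ng_n^{2p+1}}}.$$

**Theorem 2** *Assume $H_3$, $H_4$ and $N_0-N_4$, and let $p\in\{0,1,2\}$. For any sequence of SCEs with $\nu_n\to0$ a.s.,*
$$\|f_n^{(p)}-\tilde f_n^{(p)}\|=O\Big(g_n^{-p}\big(\nu_n+\sqrt{\ln n/n}\big)\Big)\quad a.s.\tag{6}$$
*For the NPMLE, $\|f_n^{(p)}-f^{(p)}\|=O(\varepsilon_{n,p})$ a.s. If $N_5$ also holds, then for the NPMLE*
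$$\|\theta_n-\theta\|=O(\varepsilon_{n,1}),\qquad\|\theta_n-\tilde\theta_n\|=O\big(g_n^{-1}\sqrt{\ln n/n}\big)\quad a.s.$$

When $h_ng_n\ln n\to0$, the last bound is negligible at the usual scale $(nh_ng_n^3)^{-1/2}$ of the mode estimator.

The choice of the NPMLE matters. Call an SCE *restricted* if its mass in $(\min Z_i,\max Z_i)$ lies on the uncensored observations. Such SCEs exist: maximize the likelihood over distributions carried by the uncensored observations and one point on each side of the data. They also arise naturally, because the self-consistency iteration never enlarges the support of its starting value.

**Theorem 3** *Assume $N_0-N_4$. Suppose that $F(0)=0$, that $F$ is Lipschitz and strictly increasing on $[0,\infty)$, and that $\theta(x_0)$ is unique and interior to $S'$ for some $x_0\in S$. Let $r_n>0$ tend to zero. Then there are a law of $(L,R)$ satisfying $H_1-H_3$ and integers $n_k\to\infty$ with the following property. For every $M>0$, with probability tending to one as $k\to\infty$, every restricted SCE gives*
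$$|\theta_{n_k}(x_0)-\theta(x_0)|>Mr_{n_k}\qquad\text{and}\qquad\sup_{y\in S'}|f_{n_k}^{(p)}(y|x_0)|>M,\quad p=1,2.$$

For instance, one may take $X$ normal, $Y$ an independent Gamma$(5,1)$ variable and $S'=[3,5]$. Thus the cases $p=1,2$ of Theorem 1 of [(Benchoulak et al.)] are false for restricted SCEs, while they hold for the NPMLE with $H_4$ in place of $H_1-H_2$. Their consistency statements for the density and the mode are not contradicted.

## 3. PROOFS

Put $A=1-S_L$, $B=1-S_R$ and $w(t)=A(t)-B(t-)=P(L\le t\le R)$. Define $A_n,B_n,w_n$ in the same way from an SCE. A subscript $-$ denotes left limits, and distribution functions are identified with their measures. Let $Q_j=P(Z\in\cdot\,,\delta=j)$, $Q=\sum_jQ_j$ and $Q_n=\sum_jQ_{j,n}$. Independence gives
$$dQ_1=w\,dF,\qquad dQ_2=\bar F\,dB,\qquad dQ_3=F_-\,dA,\qquad Q=FA+\bar FB.$$
The same four relations hold with the index $n$. The first is (1), and the next two are definitions. The last is obtained by integrating (1) over $(-\infty,t]$, which gives $F_n=Q_n-\bar F_nB_n+F_n(1-A_n)$.

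Write
$$u=F_n-F,\quad a=A_n-A,\quad b=B_n-B,\quad e_j=Q_{j,n}-Q_j,\quad e=Q_n-Q,$$
and $e^*(t)=e(t)-e_2\{t\}$. Note that $Q(t)-Q_2\{t\}=A(t)-\bar F(t)w(t)$. Subtracting the two sets of relations, we obtain
$$e=F_na+\bar F_nb+\pi u=Fa+\bar Fb+\pi_nu,\tag{7}$$
$$\bar F_n(w_n-w)=a-e^*+wu,\qquad \bar F_n(\pi_n-\pi)=a-e+\pi u.\tag{8}$$

We shall use the *reflection* $(Y,L,R)\mapsto(-Y,-R,-L)$. It maps SCEs to SCEs and preserves $\nu_n$. At continuity points it replaces $(F,F_n,u,a,b)$ by $(\bar F,\bar F_n,-u,-b,-a)$.

The idea of the proof is as follows. A large positive value of $a$ can return to zero only through stretches where $u>0$. On those stretches (8) forces $w_n>w+\eta$, so by (1) the function $u$ is dominated by a process with negative drift that does not depend on the SCE. Accordingly, with $W=\{w>\eta\}$, define
$$D^+(t)=\sup_I\Big\{\int_I\frac{dQ_{1,n}}{w+\eta}-F(I)\Big\},\qquad D^-(t)=\sup_I\Big\{F(I\cap W)-\int_{I\cap W}\frac{dQ_{1,n}}{w-\eta}\Big\},$$
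where $I$ runs over the possibly empty intervals $(s,t)$ and $[s,t)$.

**Lemma 1** *For either sign, $P\big(\int D^\pm dA>\eta\big)\le2\exp(1-n\eta^2)$.*

*Proof.* First let the sample size be an independent Poisson variable $N$ of mean $n$, keeping the masses $1/n$. The uncensored observations then form a Poisson process of intensity $nw\,dF$. The inequalities $e^z\le1/(1-z)$ for $z<1$ and $e^{-z}\le1/(1+z)$ for $z\geq0$ give
$$w\big(e^{\eta/(w+\eta)}-1\big)\le\eta,\qquad w\big(1-e^{-\eta/(w-\eta)}\big)\ge\eta\ \text{ on }W.$$
Multiply either expression in braces by $n\eta$ and take the exponential. By the formula for the Laplace functional of a Poisson process, the result has mean at most one for every interval $I$.

For fixed $t$, independence of the increments makes this exponential a nonnegative supermartingale as $I=[s,t)$ grows to the left. The maximal inequality gives $P(n\eta D^\pm(t)>z)\le e^{-z}$.

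Put $T=n\eta\int D^\pm dA$. Since $A$ is a probability measure, Jensen's inequality gives, for $c\ge0$,
$$P(T>c+1)\le E(T-c)^+\le\int E\big(n\eta D^\pm(t)-c\big)^+dA(t)\le e^{-c}.$$
Hence $P(T>n\eta^2)\le\exp(1-n\eta^2)$, the case $n\eta^2<1$ being trivial.

Adding observations can only increase $D^+$ and decrease $D^-$. Since $n$ is a median of $N$ [(Choi, 1994)], both $P(N\ge n)$ and $P(N\le n)$ are at least $1/2$. Returning to the sample size $n$ therefore costs at most a factor $2$. ∎

Let $\Omega$ be the event on which the following hold, both for the original and for the reflected data:

- $|e|\le\eta$ and $|e^*|\le\eta$ everywhere;
- $|e_j(I)|\le2\eta$ for $j=2,3$ and all intervals $I$;
- $\int D^+dA\le\eta$ and $\int D^-dA\le\eta$.

Order the pairs $(Z,\delta)$ by $Z$, breaking ties by $3\prec1\prec2$. The first condition involves only initial segments of this total order and their complements. The DKW inequality of [(Massart, 1990)], $P(\sup|\text{empirical}-\text{true}|>\eta)\le2e^{-2n\eta^2}$, applies to these segments, and also to each of $Q_{2,n}$ and $Q_{3,n}$. Using Lemma 1 four times, we get
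$$P(\Omega^c)\le6e^{-2\lambda^2}+8e^{1-\lambda^2}\le28e^{-\lambda^2}.$$

If $\phi$ is nonincreasing on an interval $I$ with $0\le\phi\le1/m$, its level sets are intervals. Therefore, on $\Omega$,
$$\Big|\int_I\phi\,de_3\Big|\le\frac{2\eta}m.\tag{9}$$

**Lemma 2** *On $\Omega$, for every SCE and every $t_0$:*

*(i) if $u(t_0)\le0$, then $F(t_0)a(t_0)\le5\eta$;*

*(ii) if $u(t_0)\ge0$, then $F_n(t_0)a(t_0)\ge-5\eta-\nu_n$.*

*Proof.* (i) Put $m=F(t_0)$. We may assume $m>0$ and $a(t_0)>2\eta$. Let $\tau=\inf\{t>t_0:a(t)\le2\eta\}$. Since $a$ is right-continuous and tends to zero at $+\infty$, we have $t_0<\tau<\infty$ and $a(\tau)\le2\eta$.

At each point of $(t_0,\tau)$ where $u>0$, (8) gives $\bar F_n(w_n-w)>\eta$, and so $w_n>w+\eta$.

Let $t\in(t_0,\tau]$ satisfy $u(t-)>0$. Let $I$ be the largest interval in $(t_0,t)\cap\{u>0\}$ with right endpoint $t$, and let $s$ be its left endpoint. If $s\notin I$ then $u(s)\le0$, and if $s\in I$ then $u(s-)\le0$. In both cases, by (1),
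$$u(t-)\le F_n(I)-F(I)=\int_I\frac{dQ_{1,n}}{w_n}-F(I)\le D^+(t).$$
Thus $(u_-)^+\le D^+$ on $(t_0,\tau]$.

Let $G=\max(F_-,F_{n-})$. This function is nondecreasing and at least $m$ on $(t_0,\tau]$. There we have
$$da\ \ge\ \frac{dQ_{3,n}}G-dA\ =\ \frac{de_3-(u_-)^+dA}G .$$
By (9), $a(\tau)-a(t_0)\ge-(2\eta+\int D^+dA)/m\ge-3\eta/m$. Hence $ma(t_0)\le5\eta$.

(ii) Put $m=F_n(t_0)$. We may assume $m>0$ and $a(t_0)<-\ell$, where $\ell=2\eta+\nu_n/m$. Let $\tau=\inf\{t>t_0:a(t)\ge-\ell\}$. As before, $t_0<\tau<\infty$ and $a(\tau)\ge-\ell$.

At each point of $(t_0,\tau)$ where $u<0$, (8) gives
$$\bar F_n(w_n-w)<-\eta-\nu_n/m .$$
This implies $w_n<w-\eta$. It also implies $w>\eta$, because $\bar F_nw_n\ge\bar F_n\pi_n\ge-\nu_n/m$.

At an uncensored observation, (1) shows that $w_n>0$ and that $F_n$ has mass $Q_{1,n}\{\cdot\}/w_n$. So every interval $I\subset(t_0,\tau)\cap\{u<0\}$ lies in $W$ and satisfies $F_n(I)\ge\int_I dQ_{1,n}/(w-\eta)$. The interval argument of (i), applied to $-u$, gives $-u_-\le D^-$ on $(t_0,\tau]$. Consequently
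$$da=\frac{de_3-u_-\,dA}{F_{n-}}\le\frac{de_3+D^-dA}{F_{n-}},$$
and (9) yields $a(\tau)-a(t_0)\le3\eta/m$. Hence $-ma(t_0)\le m\ell+3\eta\le5\eta+\nu_n$. ∎

**Proof of Theorem 1.** We work on $\Omega$. By right-continuity, it suffices to consider points where all the distribution functions involved are continuous.

Suppose first that $u\le0$. Lemma 2(i) gives $Fa\le5\eta$, hence $F_na\le5\eta$. Lemma 2(ii), applied to the reflected data, gives $\bar F_nb\le5\eta+\nu_n$. By (7),
$$F_na+\bar F_nb=e+\pi|u|\ge-\eta .$$
It follows that $\bar F_nb\ge-6\eta$, that $F_na\ge-6\eta-\nu_n$, and that $\pi|u|\le11\eta+\nu_n$.

When $u\ge0$, reflection gives
$$-5\eta-\nu_n\le F_na\le6\eta,\qquad-5\eta\le\bar F_nb\le6\eta+\nu_n,$$
and the same bound on $\pi|u|$. This proves (2) and the first part of (3).

The second part of (3) follows from $F_n\bar F_n(\pi_n-\pi)=\bar F_n(F_na)-F_n(\bar F_nb)$. It gives the upper bound in (4). The lower bound holds because $\pi\ge0$.

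Now let $F_n$ be an NPMLE. The derivative of the normalized log-likelihood toward the point mass at $t$ is $Q_{1,n}\{t\}/F_n\{t\}-w_n(t)$, with $0/0=0$. It must be nonpositive, so $w_n\ge0$. Taking right limits gives $\pi_n\ge0$, and thus $\nu_n=0$.

Where $u\le0$, we have $Fa\le5\eta$, and $\bar Fb\le5\eta$ because $\bar F\le\bar F_n$. The second form of (7) reads $Fa+\bar Fb=e+\pi_n|u|\ge-\eta$. These three relations give (5). The case $u\ge0$ follows by reflection. ∎

**Proof of Proposition 1.** Fix $t$. If some uncensored observation is at most $t$, let $s$ be the largest one. Then $w_n(s)>0$, so $\pi_n(t)\ge-B_n([s,t])$ and
$$\bar F_n(t)\pi_n(t)\ge-Q_{2,n}([s,t]).$$
Otherwise let $s>t$ be the smallest uncensored observation. Then $\pi_n(t)\ge-A_n((t,s])$ and
$$F_n(t)\pi_n(t)\ge-Q_{3,n}((t,s]).$$
Both lower bounds are at least $-\Gamma_n/n$. ∎

**Proof of Theorem 2.** For a compactly supported Lipschitz function $\Phi$, put
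$$T_n^\Phi(x,y)=\frac1{nh_ng_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)\Phi\Big(\frac{y-Z_i}{g_n}\Big)\frac{1_{\{\delta_i=1\}}}{\pi(Z_i)} .$$
For large $n$ and $y\in S'$, only observations in $J$ contribute. Since $w=\pi$ Lebesgue almost everywhere, $H_3$ shows that $ET_n^\Phi$ is the mean of the corresponding estimator for complete data.

This statistic is an average of $n$ terms whose size and variance are $O(1/(h_ng_n))$. Bernstein's inequality on a grid of polynomial size, the Lipschitz property and the Borel–Cantelli lemma give
$$\|T_n^\Phi-ET_n^\Phi\|=O\big(\sqrt{\ln n/(nh_ng_n)}\big)\quad a.s.$$
The same argument applies to the kernel estimator of the density of $X$. Take $\Phi=H^{(p)}$ and integrate by parts $p$ times in the mean. By $N_3$ and $N_4$ the bias is $O(h_n+g_n)$, so
$$\|\tilde f_n^{(p)}-f^{(p)}\|=O(\varepsilon_{n,p})\quad a.s.\tag{10}$$
Taking $\Phi=|H^{(p)}|$ shows also that $\|T_n^{|H^{(p)}|}\|=O(1)$ a.s.

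Apply Theorem 1 with $\lambda=\sqrt{2\ln n}$. Almost surely, its bounds hold for all large $n$. By the first part of (3) and $H_4$, $F_n\to F$ uniformly on $J$, so $F_n\bar F_n$ is eventually bounded below there. The second part of (3) then gives
$$\omega_n:=\frac{\pi}{|\pi_n|+1/n}=1+O\big(\nu_n+\sqrt{\ln n/n}\big)\quad\text{uniformly on }J.$$
Since $\|f_n^{(p)}-\tilde f_n^{(p)}\|\le Cg_n^{-p}\|T_n^{|H^{(p)}|}\|\sup_J|\omega_n-1|$, we obtain (6). For the NPMLE, (6) and (10) give the stated rate.

Under $N_5$, compactness shows that $\theta$ is continuous and that the maxima are uniformly well separated. Hence $\theta_n$ and $\tilde\theta_n$ converge to $\theta$ uniformly, and they are eventually interior to $S'$.

By (10), on a neighbourhood of $\theta(x)$ of fixed radius, both $f^{(2)}$ and $\tilde f_n^{(2)}$ are eventually at most $-c<0$, uniformly in $x$. The first derivatives vanish at the respective maximizers. The mean value theorem therefore gives
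$$c\|\theta_n-\theta\|\le\|f_n^{(1)}-f^{(1)}\|,\qquad c\|\theta_n-\tilde\theta_n\|\le\|f_n^{(1)}-\tilde f_n^{(1)}\|.\qquad∎$$

**Proof of Theorem 3.** Put $y_0=\theta(x_0)$. Uniqueness of the mode implies $f^{(0)}(y_0|x_0)>0$. Fix $J=[c_1,c_2]\subset(0,\infty)$ with $S'$ in its interior, and set $m=F(c_1)/2$ and $t_k=c_2+k$.

*Step 1: the censoring law.* With probability $1/2$, let $L=R=c_2+E$, where $E$ is standard exponential. Otherwise, let $L$ be uniform on $(0,c_1)$ and choose $R$ independently as follows:

- with probability $1/2$, $R=y_0+(c_2-y_0)U^2$, where $U$ is uniform on $(0,1)$;
- with probability $q_k-q_{k+1}$, $R$ is uniform on $(t_k,t_k+d_k)$, for $k\ge1$.

Here $q_1=1/2$, $0<q_{k+1}\le q_k/2$ and $0<d_k<1$. Taking $(L,R)$ independent of $(X,Y)$, we have $H_1-H_3$.

Neither $A$ nor the restriction of $\pi$ to $J$ depends on the choice of $(q_k)$ and $(d_k)$. On $J$, the function $\pi$ is nonincreasing and at least $1/4$, and
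$$\pi(y_0+s)=\tfrac12-\tfrac14\sqrt{s/(c_2-y_0)}\qquad(0\le s\le c_2-y_0).\tag{11}$$
Moreover, $\pi\ge q_k/2$ on $[c_1,t_k]$.

We choose the parameters recursively. Given $q_k$, put
$$\gamma_k=\int_{t_k}^\infty(F-F(t_k))\,dA>0,\qquad M_k=\Big(1+\frac2{q_k}\Big)e^{2/(mq_k)},\qquad\rho_k=\frac{\gamma_k}{2M_k},\qquad s_k=\rho_k^3 .$$
Note that $\rho_k\to0$. Choose $n_k>n_{k-1}$ so large that, with $\eta_k=n_k^{-1/4}$,
$$\eta_k\le\min(s_k,\ m\rho_k/11),\qquad g_{n_k}\operatorname{supp}H\subset[-s_k,s_k],\qquad r_{n_k}\le s_k/k,$$
and that
$$\sup_{y\in S'}|\tilde f_{n_k}^{(0)}(y|x_0)-f^{(0)}(y|x_0)|\le s_k\tag{12}$$
with probability at least $1-1/k$. This is possible by (10). The choice does not depend on later parameters, since for large $n$ the law of the oracle estimator on $S'$ involves the censoring only through $\pi$ on $J$.

Finally, choose $d_k$ and $q_{k+1}$ so that
$$n_k\big(F(t_k+d_k)-F(t_k)+q_{k+1}\big)\le1/k .$$
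Then, with probability at least $1-1/k$, a sample of size $n_k$ has no uncensored observation beyond $t_k$.

*Step 2: a good event.* In the resulting model, $Q$ is continuous and $Q_1$ charges every open subinterval of $(0,\infty)$. Partition $(0,\infty)$ into finitely many intervals of $Q$-mass at most $\epsilon$. Each eventually contains an uncensored observation in its interior, so $\limsup\Gamma_n/n\le2\epsilon$. Thus $\Gamma_n/n\to0$ a.s. By Proposition 1 and Theorem 1, the functions $u$, $a$ and $\pi_n-\pi$ tend to zero in probability, uniformly on $J$ and over all SCEs.

From now on $n=n_k$, $\eta=\eta_k$ and $s=s_k$. Since $L$ has no mass in $J$, the function $a$ is a.s. constant on $J$; call its value $-\alpha$. With probability tending to one, the event $\Omega$ and (12) hold, there are uncensored observations but none beyond $t_k$, and every SCE satisfies
$$F_n(c_1)\ge m,\qquad\bar F_n(c_2)\ge\bar F(c_2)/2,\qquad|\alpha|\le\bar F(c_2)/8,\qquad\inf_J\pi_n\ge1/8 .$$
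We work on this event and fix a restricted SCE.

*Step 3: $\alpha\ge\rho_k$.* Put $\varphi=-a+7\eta/m$. On $[c_1,\infty)$, (2) gives $\varphi>0$, while (8) and (3) give
$$\pi u=e-a+\bar F_n(\pi_n-\pi)\le\varphi .$$
Thus $u\le2\varphi/q_k$ on $[c_2,t_k]$. Since $d\varphi=(u_-dA-de_3)/F_{n-}$ and $A$ is continuous, (9) yields
$$\varphi(t)\le\alpha+\frac{9\eta}m+\frac2{mq_k}\int_{c_2}^t\varphi\,dA\qquad(c_2\le t\le t_k).$$
Gronwall's lemma gives $\varphi(t_k)\le(\alpha+9\eta/m)e^{2/(mq_k)}$.

Because the SCE is restricted, $F_n(Z_i-)=F_n(t_k)$ for every $Z_i>t_k$. Therefore
$$F_n(t_k)\big(1-A_n(t_k)\big)=Q_{3,n}((t_k,\infty))\ge\int_{t_k}^\infty F\,dA-2\eta .$$
The left side equals $F(1-A)+u(1-A)-F_na$ evaluated at $t_k$. It is thus at most $F(t_k)(1-A(t_k))+(1+2/q_k)\varphi(t_k)$. We obtain
$$\gamma_k\le2\eta+M_k(\alpha+9\eta/m),$$
and hence $\alpha\ge2\rho_k-11\eta/m\ge\rho_k$.

*Step 4: the effect on the estimators.* Below, $k$ is large, and the constants depend neither on $k$ nor on the SCE. By (8), $\bar F_n\pi_n=\bar F\pi-\alpha-e$ on $J$. Hence
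$$\omega_n=\frac{\bar F_n}{\bar F-\alpha/\pi}+O(\eta)\quad\text{on }J,$$
and the denominator is at least $\bar F(c_2)/2$.

For an interval $I\subset J$, (1) and $e_1=e-e_2-e_3$ give $F_n(I)\le8Q_{1,n}(I)\le8(F(I)+6\eta)$. Since $F$ is Lipschitz and $\eta\le s$, it follows that for $|z-y_0|\le5s$,
$$\omega_n(z)=\omega^\circ(z)+O(s),\qquad\text{where }\ \omega^\circ(z)=\frac{\bar F_n(y_0)}{\bar F(y_0)-\alpha/\pi(z)} .$$
The function $\omega^\circ$ is bounded and nondecreasing. By (11) and Step 3,
$$\omega^\circ(y_0+3s)-\omega^\circ(y_0+2s)\ge c\rho_k\sqrt s=cs\rho_k^{-1/2}.$$

The kernels are nonnegative, so $f_n^{(0)}(y|x_0)$ lies between $\tilde f_n^{(0)}(y|x_0)$ times the infimum and the supremum of $\omega_n$ on $[y-s,y+s]$. By (12) and $N_4$, $\tilde f_n^{(0)}(y|x_0)=f^{(0)}(y_0|x_0)+O(s)$ for $|y-y_0|\le4s$. Consequently
$$f_n^{(0)}(y_0+4s|x_0)-\sup_{|y-y_0|\le s}f_n^{(0)}(y|x_0)\ \ge\ s\big(c'\rho_k^{-1/2}-C\big),\tag{13}$$
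with $c'>0$.

For large $k$ the right side is positive, so $|\theta_n(x_0)-y_0|>s\ge kr_n$. By the mean value theorem, (13) also gives
$$\sup_{S'}|f_n^{(1)}(\cdot|x_0)|\ge\big(c'\rho_k^{-1/2}-C\big)/4\to\infty .$$
Finally, $f_n^{(0)}(\cdot|x_0)$ is bounded on $S'$ by (12) and $\omega_n\le8$. Any $C^2$ function $\psi$ on an interval of length $l$ satisfies $\sup|\psi'|\le2\sup|\psi|/l+l\sup|\psi''|$. So the second derivative diverges as well. ∎
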